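# ACTION-GRADIENT ATTENUATION IN DIFFUSION POLICY LEARNING: A SHORT PROOF WITHOUT THE UNIFORM REGULARITY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a diffusion policy redraws its action from a stationary law every $h$ units of time, the action gradient of its critic is of order $h$. Anonymous (2027) proved this attenuation theorem by combining an assumed uniform $C^6$ bound on the discrete value, an interpolation inequality, and a weak expansion obtained by differentiating a stochastic flow. We replace these three ingredients by one elementary energy inequality. A short induction approximates the discrete value to any order in $h$ in the supremum norm, so the gradient of the remainder needs only a crude bound, which may lose any fixed power of $h$. The proof gives the full theorem without the $C^6$ assumption and improves the error in the gradient asymptotics from $o(h)$ to $O(h^2)$. The same two lemmas also yield the accompanying policy-improvement theorem.

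## 1 INTRODUCTION

Score-based actor–critic methods train a diffusion policy by fitting its drift to the action gradient of a critic (Psenka et al., 2024; Hua et al., 2025). In a continuous-time environment, an action held for a short interval $h$ has little effect on the return, and this gradient becomes small.

Anonymous (2027), hereafter [TS], identifies its leading term. The main result of [TS], Theorem 3.2 there, states that the critic $Q_h$ and its action average $V_h$ converge to the averaged value at rate $h$. It also states that $(Q_h-V_h)/h$ converges to the advantage rate together with its action gradient, provided that

$$\sup_{0<h\le h_0}\|V_h\|_{C^6}<\infty\quad\text{for some }h_0>0. \tag{R}$$

The difficulty is that $V_h$ depends on $h$. The proof in [TS] applies a short-time expansion to $V_h$ itself, and so must control the derivatives of $V_h$ uniformly. We apply short-time expansions only to fixed smooth functions. The remaining part of $V_h$ is estimated in the supremum norm, where the Bellman operator is a contraction.

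Our contributions are the following.

(1) **A simpler proof of attenuation.** The argument consists of one operator inversion, one energy inequality, and one induction. It never differentiates $V_h$.

(2) **A stronger statement.** Hypothesis (R) is not used, and the normalized gradient converges at rate $O(h)$. As a by-product, (R) always holds in this model.

(3) **Policy improvement from the same lemmas.** We also recover the other theorem in the main text of [TS], its Theorem 4.1. The algebra of that proof is theirs, and only its analytic input is simplified.

Section 2 discusses earlier work. Section 3 states the attenuation theorem and compares the two proofs. Section 4 treats policy improvement, and Section 5 concludes. The proofs are in Appendices A and B and use no result of [TS].

## 2 Related work

Three lines of work bear on the argument.

**Continuous-time reinforcement learning.** The collapse of action values at small time steps motivates the advantage-based methods of Baird (1994), Tallec et al. (2019), and Jia & Zhou (2023). Jia et al. (2025) prove first-order weak convergence for stochastic policies sampled on a grid, a finite-horizon counterpart of the value estimate below. For uncontrolled volatility, Pham et al. (2026) bound the gradient of the optimal discrete value uniformly in $h$ when the discount rate is large, and Mou (2026) uses ellipticity to study Bellman operators in Sobolev norms. Blanchet et al. (2026) propagate action-gradient errors in Euler models with constant covariance. Here the volatility may depend on the action and the discount rate is any positive number. The only earlier proof we know of the gradient limit in this setting is that of [TS].

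**Error expansions.** Building a very accurate approximate solution to absorb negative powers of the step size is an idea of Strang (1964). Talay & Tubaro (1990) give error expansions for discretized diffusions. Theorem A.5 of [TS] uses a third-order expansion for a different, finite-horizon critic, and passes to gradients through an assumed curvature bound and interpolation. We pair Strang's idea with parabolic smoothing, so that no a priori bound has to be assumed.

**Parameter dependence of diffusions.** Pardoux & Veretennikov (2003) study Poisson equations with a parameter. Making a generator invertible by a rank-one term is classical for Markov chains (Kemeny, 1981), and Lemma A.3 of [TS] does so twice, beginning with the adjoint. With the Lebesgue mean as the rank-one term, one inversion suffices. Konakov et al. (2017) obtain fine sensitivity bounds for transition densities by the parametrix method. We need much less, and prove it by the standard time-weighted energy method based on Gårding's inequality.

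## 3 Policy evaluation at small time steps

This section recalls the model of [TS], states the theorem, and outlines its proof.

### 3.1 Formulation and Preliminaries

**Notation.** States and actions lie in flat tori $\mathsf X=\mathbb T^{d_x}$ and $\mathsf A=\mathbb T^{d_a}$, with volume normalized to one. A *state function* is a function of $x$ alone, also regarded as a function on $\mathsf X\times\mathsf A$. We write $\|f\|_{C^1_a}=\|f\|_\infty+\|\nabla_af\|_\infty$, with suprema over both variables. For a policy field $\Psi(x,a)$, put

$$L=b_X(x,a)\cdot\nabla_x+\tfrac12\operatorname{Tr}\big(\sigma_X\sigma_X^\top(x,a)\nabla_x^2\big),\qquad \mathcal A^\Psi=\Psi\cdot\nabla_a+\Delta_a,\qquad \ell^\Psi=r-\tfrac{\lambda_0}{2}\|\Psi\|^2 .$$

The data are smooth and $L$ is uniformly elliptic in $x$ (Assumption A.1). Let $P_t$ be the Markov semigroup of $L$ with the action frozen. Let $\Pi^\Psi f(x)$ be the mean of $f(x,\cdot)$ under the invariant law of $\mathcal A^\Psi$ with the state frozen. Invariance gives $\Pi^\Psi\mathcal A^\Psi=0$. We omit $\Psi$ when it is fixed.

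**Critics and values.** For $h>0$, the stationary-resampling critic $Q_h$ is the bounded solution of the first equation below, and the other two define $V_h$ and $q_h$:

$$Q_h=h\ell+e^{-\beta h}P_h\Pi Q_h,\qquad V_h=\Pi Q_h,\qquad q_h=\frac{Q_h-V_h}{h}.$$

The averaged value $V=V_0$ and the advantage rate $q=q_0$ are defined by

$$(\beta-\Pi L)V=\Pi\ell,\qquad q=\ell+LV-\beta V.$$

Set $D_h=(I-e^{-\beta h}P_h)/h$ for $h>0$ and $D_0=\beta-L$. Then, for every $h\ge0$,

$$q_h=\ell-D_hV_h,\qquad \Pi D_hV_h=\Pi\ell. \tag{1}$$

### 3.2 Stationary critic scaling

For a probability measure $\nu$ on $\mathsf X\times\mathsf A$, let $G_Q(h;\nu)=\|\nabla_aQ_h\|_{L^2(\nu)}$.

**Theorem 3.1 (Stationary critic signal).** *Let Assumption A.1 hold. For each policy field $\Psi$, as $h\downarrow0$,*

$$\|V_h-V\|_\infty+\|Q_h-V\|_\infty=O(h),\qquad \left\|\frac{Q_h-V_h}{h}-q\right\|_{C^1_a}=O(h). \tag{2}$$

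*Moreover, uniformly over probability measures $\nu$,*

$$G_Q(h;\nu)=h\|\nabla_aq\|_{L^2(\nu)}+O(h^2). \tag{3}$$

This contains Theorem 3.2 of [TS]. There, the second estimate in (2) and the expansion (3) require (R), and their errors are $o(1)$ and $o(h)$.

**Corollary 3.2 (Uniform regularity).** *Under Assumption A.1, $V_h$ is smooth for every $h\ge0$, and $\|V_h-V\|_{C^j(\mathsf X)}=O(h)$ for every $j$. In particular, (R) holds.*

### 3.3 Structure of the proof

The proof splits $V_h=v_h+z_h$, where $v_h$ is a polynomial in $h$ with smooth coefficients and $\|z_h\|_\infty=O(h^n)$ for an $n$ of our choice. Taylor's formula handles $v_h$. The bound $\|P_hz\|_{C^1_a}\le Ch^{-d_x/2}\|z\|_\infty$ handles $z_h$ once $n$ is large.

| Task | Proof in [TS] | Present proof |
|---|---|---|
| Smoothness of $\Pi$ and of Poisson solutions | Adjoint equation, invariant density, and two operator families on Hölder spaces | One operator family |
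| Supremum-norm error | Consistency and contraction | The same, with the consistency step iterated |
| Action gradient | Hypothesis (R), interpolation from $C^0$ and $C^6$ to $C^2$, and a weak expansion with remainder $Ch^2\lVert v\rVert_{C^6}$ in $C^1_a$ | One energy inequality |

Both proofs rest on the textbook facts (K) and (E) stated in Appendix A. Neither fact says anything about the discrete Bellman equation.

## 4 Policy improvement

Fix $h\ge0$ and $\Psi$. Let $U$ solve $-\mathcal A^\Psi U=q_h^\Psi$ with $\Pi^\Psi U=0$, and put $B=\nabla_aU/\lambda_0$. For a second field $\Phi$, let $\mathcal R_h^\Phi=(\Pi^\Phi D_h)^{-1}$ on state functions. Explicitly,

$$\mathcal R_h^\Phi=h\sum_{m\ge0}e^{-\beta hm}(\Pi^\Phi P_h)^m\quad(h>0),\qquad \mathcal R_0^\Phi=\int_0^\infty e^{-\beta t}e^{t\Pi^\Phi L}\,\mathrm dt. \tag{4}$$

**Theorem 4.1 (Poisson policy improvement; Theorem 4.1 of [TS]).** *Let Assumption A.1 hold. Then $B$ is well defined and smooth. For every smooth $\Phi$, the gap $\Gamma(\Phi)=\Pi^\Phi\big[q_h^\Psi-\frac{\lambda_0}{2}(\|\Phi\|^2-\|\Psi\|^2)\big]$ satisfies*

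$$\Gamma(\Phi)=\frac{\lambda_0}{2}\Pi^\Phi\big[\|\Psi-B\|^2-\|\Phi-B\|^2\big],\qquad V_h^\Phi-V_h^\Psi=\mathcal R_h^\Phi\Gamma(\Phi). \tag{5}$$

*Hence $V_h^\Phi\ge V_h^\Psi$ whenever $\Gamma(\Phi)\ge0$. For $\Phi=(1-\eta)\Psi+\eta B$ with $0<\eta\le1$,*

$$V_h^\Phi-V_h^\Psi=\frac{\lambda_0}{2}\eta(2-\eta)\,\mathcal R_h^\Phi\Pi^\Phi\|\Psi-B\|^2\ge0, \tag{6}$$

*and the difference is positive at every state unless $\Psi\equiv B$.*

## 5 Conclusion

The attenuation theorem follows from supremum-norm stability of the Bellman equation and a polynomial bound on a single physical step. No uniform regularity of the discrete value has to be assumed or proved beforehand. The argument uses smoothness, compactness, and ellipticity, all of which belong to the standing assumption of [TS]. We do not address degenerate or noncompact models.

## A PROOFS FOR POLICY EVALUATION

Our only hypothesis is Assumption A.1 of [TS].

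**Assumption A.1 (Compact smooth model).** We have $\beta,\lambda_0>0$. The functions $r$, $b_X$, $\sigma_X$ and all policy fields are $C^\infty$ on $\mathsf X\times\mathsf A$, and $\sigma_X\sigma_X^\top\ge\theta I$ for some $\theta>0$.

Besides the Sobolev and Rellich embeddings and the Fredholm alternative, we use two classical facts.

**(K)** *Kolmogorov's backward equation.* If $f$ is smooth, then $u=P_tf$ is smooth on $[0,\infty)\times\mathsf X\times\mathsf A$ and $\partial_tu=Lu$. See Ikeda & Watanabe (1989, Chapter V, §3), applied to the diffusion $(X_t,a)$ on $\mathsf X\times\mathsf A$.

**(E)** *Elliptic equations.* Let $K$ be a uniformly elliptic diffusion generator with smooth coefficients on a torus. Every smooth solution of $Ku=0$ is constant (Gilbarg & Trudinger, 2001, Theorem 3.5). For $\beta>0$, the operator $\beta-K$ is a bijection of $C^\infty$ (Krylov, 1996, Chapter 4).

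### A.1 Averaging over actions

**Lemma A.2 (Smooth averaging).** *If $f$ is smooth on $\mathsf X\times\mathsf A$, then $\Pi f$ is smooth, jointly with any parameter on which $f$ depends smoothly. The equation $-\mathcal Au=f-\Pi f$ has a smooth solution.*

*Proof.* For $x\in\mathsf X$ and an integer $k\ge0$, define

$$M_x:H^{k+2}(\mathsf A)\to H^k(\mathsf A),\qquad M_xu=\int_{\mathsf A}u\,\mathrm da-\Delta_au-\Psi(x,\cdot)\cdot\nabla_au.$$

The first two terms form an isomorphism, by Fourier series, and the third is compact. Suppose $M_xu=0$. Then $u$ is smooth, since each use of the equation gains a derivative. Applying $\Pi$ gives $\int u\,\mathrm da=0$, so $\mathcal Au=0$, and $u=0$ by (E). By the Fredholm alternative, $M_x$ is invertible.

The map $x\mapsto M_x$ is smooth in operator norm, hence so is $x\mapsto M_x^{-1}$. As $k$ is arbitrary, $u(x,\cdot)=M_x^{-1}f(x,\cdot)$ is jointly smooth in $x$, $a$, and the parameter. Applying $\Pi$ to $\int u\,\mathrm da-\mathcal Au=f$ gives

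$$\Pi f(x)=\int_{\mathsf A}M_x^{-1}f(x,\cdot)\,\mathrm da, \tag{7}$$

and both claims follow. □

Thus $\Pi L$, acting on state functions, is uniformly elliptic with smooth coefficients. By (E), $\Pi D_0=\beta-\Pi L$ is a bijection of $C^\infty(\mathsf X)$, and in particular $V$ is smooth. By uniform approximation, $\Pi$ and $P_h$ preserve continuity, so the contraction principle shows that $Q_h$ and $V_h$ are continuous.

### A.2 A crude bound for one physical step

**Lemma A.3 (Polynomial loss).** *For $v\in C(\mathsf X)$ and $0<h\le1$, the function $P_hv$ is continuously differentiable in $a$, and*

$$\|P_hv\|_{C^1_a}\le Ch^{-d_x/2}\|v\|_\infty,$$

*with $C$ independent of $h$ and $v$.*

*Proof.* First let $v$ be smooth. Fix an action $a$, a coordinate $a_i$, and an integer $k\ge1$. Write $\langle f,g\rangle_j=\sum_{|\alpha|\le j}\int_{\mathsf X}\partial_x^\alpha f\,\partial_x^\alpha g\,\mathrm dx$, with norm $|\cdot|_j$. Let $L'$ be the operator obtained by differentiating the coefficients of $L$ in $a_i$.

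For $K\in\{L,L'\}$ with second-order coefficient matrix $S_K$, the Leibniz rule and one integration by parts give

$$\langle Kf,g\rangle_j=-\sum_{|\alpha|\le j}\int_{\mathsf X}S_K\nabla_x\partial_x^\alpha f\cdot\nabla_x\partial_x^\alpha g\,\mathrm dx+O\big(|f|_{j+1}|g|_j\big).$$

By ellipticity and Young's inequality, there are $c,C>0$, independent of $a$, such that for $0\le j\le k$,

$$2\langle Lf,f\rangle_j\le-2c|f|_{j+1}^2+C|f|_j^2,\qquad 2\langle L'f,g\rangle_j\le C\big(|f|_{j+1}^2+|g|_{j+1}^2\big).$$

Put $u=P_tv$ and $w=(c/C)\,\partial_{a_i}u$. By (K), $\partial_tu=Lu$ and $\partial_tw=Lw+(c/C)L'u$, with initial values $v$ and $0$. Hence $E_j=|u|_j^2+|w|_j^2$ satisfies

$$E_j'\le-cE_{j+1}+CE_j.$$

Let $F(t)=\sum_{j=0}^k\frac{(ct)^j}{j!}E_j(t)$. In $F'$, the term produced by differentiating the weight of $E_{j+1}$ is cancelled by the negative term in the bound on $E_j'$. Therefore $F'\le CF$, and

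$$\frac{(ct)^k}{k!}E_k(t)\le F(t)\le e^{Ct}F(0)\le e^{Ct}\|v\|_\infty^2\qquad(t>0). \tag{8}$$

Take $t=h$ and $k=d_x$. The embedding $H^{d_x}(\mathsf X)\subset C(\mathsf X)$ gives the stated bound.

For continuous $v$, choose smooth $v_m\to v$ uniformly. By the bound just proved, $P_hv_m$ is Cauchy in $C^1_a$, and its limit is $P_hv$. □

### A.3 Stationary action gradients

*Proof of Theorem 3.1.* Call $f_h$ a *smooth family* if it is $C^\infty$ in $(h,x,a)\in[0,1]\times\mathsf X\times\mathsf A$. By Taylor's formula, a smooth family that vanishes at $h=0$ is $h$ times a smooth family. In particular, by (K), $D_hw$ is a smooth family for each fixed smooth $w$, with value $D_0w$ at $h=0$. By Lemma A.2, $\Pi$ preserves smooth families.

**Approximation.** For every $n\ge1$ there is a polynomial $v_h$ in $h$, with coefficients in $C^\infty(\mathsf X)$ and $v_0=V$, such that

$$\Pi(\ell-D_hv_h)=h^ng_h\quad\text{for a smooth family }g_h. \tag{9}$$

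For $n=1$, take $v_h=V$: the left side vanishes at $h=0$ by (1). Given (9), solve $\Pi D_0w=g_0$ and replace $v_h$ by $v_h+h^nw$. This replaces $g_h$ by $g_h-\Pi D_hw$, which vanishes at $h=0$ and so supplies one more factor of $h$.

**Remainder.** By (1) and (9), $z_h=V_h-v_h$ satisfies $\Pi D_hz_h=h^ng_h$. Thus

$$z_h=e^{-\beta h}\Pi P_hz_h+h^{n+1}g_h,\qquad\text{and so}\qquad \|z_h\|_\infty\le\frac{h^{n+1}\|g_h\|_\infty}{1-e^{-\beta h}}=O(h^n). \tag{10}$$

**Conclusion.** Take $n=d_x+2$. By (1),

$$q_h-q=(D_0V-D_hv_h)-D_hz_h.$$

The bracket is a smooth family vanishing at $h=0$, so it is $O(h)$ in $C^1_a$. By Lemma A.3,

$$\|D_hz_h\|_{C^1_a}\le Ch^{-1-d_x/2}\|z_h\|_\infty=O(h).$$

This proves the second estimate in (2). The first follows from $V_h-V=(v_h-v_0)+z_h$ and $Q_h=V_h+hq_h$. Finally, $\nabla_aQ_h=h\nabla_aq_h=h\nabla_aq+O(h^2)$ uniformly, and the triangle inequality in $L^2(\nu)$ gives (3). □

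### A.4 Uniform regularity as a consequence

*Proof of Corollary 3.2.* Smoothness of $V_0=V$ was shown in Appendix A.1. Fix $j$ and put $k=j+d_x$. Differentiating (7) in $x$, with $M_x^{-1}$ acting on $L^2(\mathsf A)$, gives $\|\Pi f\|_{C^j}\le C\sup_a\|f(\cdot,a)\|_{C^j}$. Together with (8) and $H^k(\mathsf X)\subset C^j(\mathsf X)$, this yields

$$\|\Pi P_hv\|_{C^j}\le Ce^{Ch}h^{-k/2}\|v\|_\infty\qquad(h>0)$$

for smooth $v$, and by approximation for continuous $v$. Hence $V_h=h\Pi\ell+e^{-\beta h}\Pi P_hV_h$ lies in every $C^j$. Inserting the same bound in (10), with $n=k+1$, gives $\|z_h\|_{C^j}=O(h)$. Since $\|v_h-V\|_{C^j}=O(h)$, the corollary follows. □

## B PROOF FOR POLICY IMPROVEMENT

Strict improvement uses the strong parabolic maximum principle (Friedman, 1964, Chapter 2): if $K$ is as in (E) and $f\ge0$ is smooth and not identically zero, then $e^{tK}f>0$ everywhere for $t>0$. The computation below follows [TS] and is a form of the performance-difference lemma of reinforcement learning.

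*Proof of Theorem 4.1.* By (1), (K), and Corollary 3.2, $q_h^\Psi$ is smooth and $\Pi^\Psi q_h^\Psi=0$. Lemma A.2 gives a smooth solution of the Poisson equation. Subtracting its $\Pi^\Psi$-mean gives $U$, which is unique by (E).

**Performance difference.** We have $\mathcal A^\Phi U=-q_h^\Psi+\lambda_0(\Phi-\Psi)\cdot B$. By (1) and completion of the square,

$$\ell^\Phi-D_hV_h^\Psi=q_h^\Psi-\frac{\lambda_0}{2}\big(\|\Phi\|^2-\|\Psi\|^2\big)=\frac{\lambda_0}{2}\big(\|\Psi-B\|^2-\|\Phi-B\|^2\big)-\mathcal A^\Phi U.$$

Apply $\Pi^\Phi$. The left side becomes $\Pi^\Phi D_h(V_h^\Phi-V_h^\Psi)$ by (1), the middle becomes $\Gamma(\Phi)$, and the term $\mathcal A^\Phi U$ drops out. This proves (5). By (4), $\mathcal R_h^\Phi$ preserves nonnegativity.

**Poisson update.** For $\Phi=(1-\eta)\Psi+\eta B$ we have $\Phi-B=(1-\eta)(\Psi-B)$, which gives (6). Suppose $\varphi=\|\Psi-B\|^2$ is not identically zero. By invariance and the maximum principle, $f=\Pi^\Phi\varphi=\Pi^\Phi e^{\mathcal A^\Phi}\varphi$ is positive at every $x$ with $\varphi(x,\cdot)\not\equiv0$. So $f$ is smooth, nonnegative, and not identically zero. A second use of the maximum principle gives $P_hf>0$ when $h>0$, and $e^{t\Pi^\Phi L}f>0$ for all $t>0$. By (4), $\mathcal R_h^\Phi f>0$ at every state, for every $h\ge0$. □
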